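# An Exponential Separation Between Augmented Lagrangian and Penalty Methods for Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian (AL) methods are often much faster than penalty methods in practice, yet the two families have similar complexity bounds. We prove an unconditional separation between them. We consider smooth nonconvex equality constraints that have a well-conditioned Jacobian and are nearly affine over long distances. Let $R$ be the initial constraint violation. A first-order inexact AL method with extrapolation reaches violation $\varepsilon$ in $O(\log(R/\varepsilon))$ oracle calls. In contrast, for every $\gamma>0$, the problem constants can be fixed so that every method that sees the constraints only through the norm of their violation needs $\Omega(R^{1-\gamma})$ calls merely to halve it. This holds for randomized methods, all penalty schedules, and derivatives of every order, and it nearly matches the $O(R)$ cost of gradient descent. We also show that the worst-case advantage disappears near the feasible set, where a method without multipliers finds an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-2})$ calls.

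## 1 INTRODUCTION

Many first-order methods (FOMs) for functional constraints minimize either a penalty function or an augmented Lagrangian. The two functions differ by one term, which contains a multiplier. This paper asks whether that term is ever necessary for efficiency.

We consider
$$\min_{x\in\mathbb R^n} g(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$
where $g$ and $c:\mathbb R^n\to\mathbb R^l$ are smooth and possibly nonconvex. The AL function is
$$\mathcal L_\beta(x,y)=g(x)+y^\top c(x)+\beta P(x),\qquad P(x)=\tfrac12\|c(x)\|^2 .$$
Setting $y=0$ gives the quadratic penalty function.

Li et al. (2021) proved that an inexact AL method (iALM) finds an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-3})$ steps under a regularity condition. This matched the best bound then known for penalty methods, while their experiments clearly favored the iALM. Comparing upper bounds cannot show that multipliers help, because a better penalty method might exist. That requires a lower bound for all penalty methods on a class where an AL method is fast.

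### 1.1 Related works

The AL method is due to Hestenes (1969) and Powell (1969). Its classical advantage is local convergence with a bounded penalty parameter (Bertsekas, 1982), which is a comparison between particular algorithms. Complexity bounds for nonconvex problems are given for AL methods by Sahin et al. (2019) and Li et al. (2021), and for quadratic penalty methods by Kong et al. (2019), Lin et al. (2022), and Goyens and Grapiglia (2026). Zuo et al. (2026) use $O(\varepsilon^{-2})$ full Jacobians in a prox-linear method.

For feasibility, Gauss–Newton and damped Newton methods have a global phase whose length is linear in the initial violation (Nesterov, 2007; Polyak and Tremba, 2017). Yudin and Gasnikov (2026) give lower bounds for this phase. Their instances are hard even for Gauss–Newton methods, so they do not separate the two families. Yue et al. (2023) give lower bounds for Polyak–Łojasiewicz functions. We know of no earlier oracle separation between AL and penalty methods.

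We use several known ideas. Zero-chains hidden by a random rotation come from Woodworth and Srebro (2016) and Carmon et al. (2020). Hard Lipschitz functions with nowhere small gradients appear in Kornowski and Shamir (2022). Our iALM combines Powell's view of a multiplier as a shift of the constraints with predictor–corrector continuation (Allgower and Georg, 1990). Our local method implements gradient projection (Rosen, 1961) by finite differences.

### 1.2 Contributions

First, we prove a lower bound of $\Omega(R^{1-\gamma})$ for all penalty methods. The hard constraints have a variable along which the violation can be removed quickly. Near the points that a penalty method reaches, the vector $c(x)$ exposes this variable but its norm does not.

Second, we give a first-order iALM whose cost on the same class is logarithmic in $R$. It does not use the structure of the hard instances. Without near-affinity, its bound is the same as that of gradient descent on $P$.

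Third, we give a penalty method that needs $\tilde O(\varepsilon^{-2})$ calls from a nearly feasible start. Under our assumptions, multipliers therefore improve the dependence on $R$ exponentially, but they are not needed for the exponent $2$ in $\varepsilon$.

**Remark 1 (scope).** Our penalty methods are those that work with a function of $\|c(x)\|$. Prox-linear methods are not among them, because their subproblems apply the transposed Jacobian to vectors other than $c(x)$. The lower bound is for large dimension. The fast AL method is Algorithm 2 below, and we make no new claim about the algorithm of Li et al. (2021).

### 1.3 Complexity comparison on different methods

Table 1 treats all constants other than $R$ and $\varepsilon$ as fixed. Its first three rows hold in more general settings than ours.

**Table 1.** Oracle calls to produce an $\varepsilon$-KKT point of (1).

| Method | type | complexity |
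|---|---|---|
| Li et al. (2021) | AL | $\tilde O(\varepsilon^{-3})$ for fixed $R$ |
| Lin et al. (2022) | penalty | $\tilde O(\varepsilon^{-3})$ for fixed $R$ |
| Zuo et al. (2026) | full Jacobian | $O(\varepsilon^{-2})$ for fixed $R$ |
| this paper, Algorithms 1 and 3 | penalty | $O(R)+\tilde O(\varepsilon^{-2})$ |
| this paper, lower bound | every penalty method | $\Omega(R^{1-\gamma})$ |
| this paper, Algorithms 2 and 3 | AL | $O(\log R)+\tilde O(\varepsilon^{-2})$ |

### 1.4 Notations, definitions, and assumptions

Norms are Euclidean or the induced operator norms. We write $J(x)$ for the Jacobian of $c$, $[N]=\{1,\dots,N\}$, and $[t]_+=\max\{t,0\}$. The notation $\tilde O$ hides logarithms of $1/\varepsilon$. The initial point is $x^0$, and $R=\|c(x^0)\|$.

**Definition 1 ($\varepsilon$-KKT point).** A point $x$ is $\varepsilon$-KKT if $\|c(x)\|\le\varepsilon$ and $\|\nabla g(x)+J(x)^\top y\|\le\varepsilon$ for some $y$.

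**Definition 2 (AL-based FOM).** In each call, the method chooses $(x,y,\beta)$ and receives $g(x)$, $\nabla g(x)$, $c(x)$, and $\nabla_x\mathcal L_\beta(x,y)$.

**Definition 3 (penalty method).** In each call, the method chooses $x\in\mathbb R^n$ and receives the values and all existing derivatives of $g$ and $P$ at $x$. Its queries and output are arbitrary measurable functions of earlier answers and a random seed.

Definition 3 covers derivative-based methods of any order applied to $g+\varphi_k(\|c\|)$, with adaptively chosen functions $\varphi_k$ and arbitrary proximal terms.

**Assumption 1 (smoothness).** The Jacobian $J$ is $L$-Lipschitz, with $L>0$. The gradient $\nabla g$ is $L_0$-Lipschitz, and $|g|,\|\nabla g\|\le B_0$.

**Assumption 2 (regularity).** There are $0<v\le B$ such that $v\|y\|\le\|J(x)^\top y\|\le B\|y\|$ for all $x,y$. We set $\kappa=B/v$.

Taking $y=c(x)$ gives the regularity condition of Li et al. (2021) at every point.

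**Assumption 3 (near-affinity over long distances).** There are a matrix $A$, $\delta\in[0,\frac1{10}]$, and $\rho\ge0$ such that
$$\|c(x')-c(x)-A(x'-x)\|\le\delta\|A(x'-x)\|+\rho\qquad\forall x,x'. \tag{2}$$

For example, (2) holds for $c(x)=Ax-b+e_1(Ax)+e_2(x)$ if $e_1$ is $\delta$-Lipschitz and $\|e_2\|\le\rho/2$. When $\rho=0$, it implies the tangential cone condition of Hanke et al. (1995). The matrix $A$ is not given to any method.

## 2 AN AL-BASED FOM WITH EXTRAPOLATION

The method has an inner gradient solver, an outer loop that reaches near-feasibility, and a final phase that reaches stationarity. Assumptions 1 and 2 hold throughout this section. All proofs are in Appendix A.

### 2.1 Gradient method for AL subproblems

Up to a constant, $\frac12\|c(x)+y\|^2$ is the AL function of the feasibility problem with $\beta=1$.

> **Algorithm 1:** $\mathrm{GD}(x,y,\zeta)$
>
> While $\|c(x)+y\|>\zeta$, set $x\leftarrow x-\frac1{4B^2}J(x)^\top(c(x)+y)$. Return $x$.

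**Lemma 1.** Let $r=\|c(x)+y\|\le2B^2/L$. One step of Algorithm 1 gives a point $x^+$ whose residual $r^+=\|c(x^+)+y\|$ satisfies
$$r^+\le\Big(1-\frac1{8\kappa^2}\Big)r,\qquad\|x^+-x\|\le\frac2v(r-r^+).$$

With $y=0$, Algorithm 1 is a penalty method. To run it from a large residual $r$, replace $B^2$ by $\max\{B^2,Lr/2\}$ and update this value whenever the residual halves. By Lemma 1, it then reaches $\|c\|\le\varepsilon$ in
$$O\big(\kappa^2\log(2+R/\varepsilon)+LR/v^2\big) \tag{3}$$
calls.

### 2.2 Inexact augmented Lagrangian method with extrapolation

We choose multipliers that make all components of $c$ shrink in the same proportion. We then extrapolate the resulting displacement.

> **Algorithm 2:** iALM with extrapolation
>
> For $k=0,1,\dots$:
> 1. Set $r=\|c(x^k)\|$. If $r\le\varepsilon$, return $x^k$.
> 2. Set $m=\lceil Lr/B^2\rceil$ and $z^0=x^k$.
> 3. For $j=1,\dots,m$, set $t=j/m$ and
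> $$y=-(1-t)c(x^k),\qquad z^j=\mathrm{GD}\Big(z^{j-1},y,\frac r{20m}\Big),\qquad\hat x=x^k+\frac{z^j-x^k}{t}.$$
> As soon as $\|c(\hat x)\|\le r/2$, set $x^{k+1}=\hat x$ and leave this inner loop.

**Theorem 1.** Algorithm 2 returns a point with $\|c\|\le\varepsilon$ within the bound (3), and all its queries lie within distance $5R/v$ of $x^0$. If Assumption 3 also holds, it needs only
$$O\big((\kappa^2+L\rho/v^2)\log(2+R/\varepsilon)\big)$$
calls.

**Remark 2.** The AL gradient is affine in $y$. The gradients used in stage $k$ are therefore combinations of those at $y=0$ and at $y=wc(x^k)$, for any $w>0$. One classical dual ascent step from zero supplies all the multiplier information that a stage needs.

### 2.3 A method without multipliers near the feasible set

For $0<\varepsilon\le B_0$, set
$$\alpha=\frac1{L_0+2B_0L/v},\qquad\varepsilon'=\frac{\varepsilon^2}{128\kappa B_0},\qquad m=\Big\lceil\kappa^2\log\frac{2B_0}{\varepsilon'}\Big\rceil,$$
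$$\zeta=\min\Big\{\varepsilon,\ \alpha B\varepsilon',\ \frac{B^2\varepsilon'}{12mLB_0}\Big\}.$$

> **Algorithm 3:** gradient projection using only $g$ and $P$
>
> 1. Set $x\leftarrow\mathrm{GD}(x,0,\zeta)$ and $d=\nabla g(x)$.
> 2. Repeat $m$ times: if $d\ne0$, set $h=\zeta/(B\|d\|)$ and
> $$d\leftarrow d-\frac{\nabla P(x+hd)-\nabla P(x)}{hB^2}.$$
> 3. If $\|d\|\le\varepsilon/2$, return $x$. Otherwise set $x\leftarrow x-\alpha d$ and go to step 1.

**Theorem 2.** From any point with $\|c\|\le B^2/L$, Algorithm 3 returns an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-2})$ calls. The hidden constant depends only on $v,B,L,L_0,B_0$.

No deterministic first-order method has a smaller dimension-free exponent. To see this, add one variable and the constraint $x_n=0$ to the unconstrained instance of Carmon et al. (2020).

## 3 COMPLEXITY RESULTS

The lower bound has two obstacles. First, the usual zero-chains have a gradient bound that grows with their length, which would make $\kappa$ depend on $R$. Second, the instance must be easy for Algorithm 2. The following two claims address these in turn.

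### 3.1 Hard constraint examples with regularity condition

**Claim 1.** For each $\gamma\in(0,1)$ there are constants $K,C,\sigma>1$ with the following property. For every $s\in\{1,\sigma,\sigma^2,\dots\}$, there are an integer $N\in[s^{1-\gamma},s]$ and a $C^\infty$ function $f:\mathbb R^N\to\mathbb R$ with $f(0)=0$ such that:

- **(a)** $1\le\|\nabla f\|\le K$ and $\|\nabla^2f\|,\|\nabla^3f\|\le C$ everywhere.
- **(b)** $|f(x)|\le s+[|x_N|-1]_+$.
- **(c)** If $t\in[N]$ and $|x_j|<1$ for all $j\ge t$, then $f(x)=f(x_1,\dots,x_t,0,\dots,0)$.
- **(d)** Near each $x$, the function $f$ depends only on its last variable and on the variables in a set $I\subseteq[N-1]$ with $\|x_I\|\le Cs$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

**Claim 2.** For each $\gamma\in(0,1)$ and $\delta\in(0,\frac1{10}]$ there are positive constants $v,B,L,\rho$, $\lambda\ge2$, and $\eta\le\frac1{10}$ with the following property. Take $f$ from Claim 1, $R\ge s/\eta$, $D=R/\eta$, and $n>N$. There is a $C^\infty$ map $c:\mathbb R^n\to\mathbb R^n$ with $\|c(0)\|=R$ that satisfies Assumptions 1–3 with these constants. For every $t\in[N]$, it satisfies
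$$\|c(x)\|^2=\lambda^2\|x\|^2+\chi\Big(\frac{\|x\|}D\Big)\big(R-f(x_1,\dots,x_t,0,\dots,0)\big)^2 \tag{4}$$
on the open set
$$\Omega_t=\Big\{x:\ |x_j|<\tfrac12\max\{1,\|x\|/D\}\ \text{ for all }j\in\{t,\dots,N\}\cup\{n\}\Big\}.$$

The variable $x_n$ is the one along which the violation can be removed quickly. It enters (4) only through the rotation-invariant quantity $\|x\|$.

### 3.2 Main Theorems

**Theorem 3 (lower bound for penalty methods).** Fix $\gamma\in(0,1)$ and $\delta\in(0,\frac1{10}]$. There are positive constants $v,B,L,\rho,a_0,R_0$ such that for every $R\ge R_0$ there is a dimension $n=O(R^2\log R)$ with the following property. For every randomized penalty method that makes fewer than $a_0R^{1-\gamma}$ calls, there is a problem (1) with $g=0$, $l=n$, and $\|c(x^0)\|=R$, satisfying Assumptions 1–3, on which the output $\bar x$ obeys
$$\Pr\big[\|c(\bar x)\|>R/2\big]\ge0.99 .$$

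On each of these problems, Algorithm 2 halves the violation in a number of calls that is independent of $R$. For KKT points we obtain the following result.

**Theorem 4 (exponential separation).** Consider the problems that satisfy Assumptions 1–3 with the constants of Theorem 3, $L_0=B_0=1$, and initial violation $R\ge R_0$. Let $\varepsilon\le\frac12$.

1. A deterministic AL-based FOM finds an $\varepsilon$-KKT point in $O(\log R)+\tilde O(\varepsilon^{-2})$ calls. If $l=n$, then $O(\log(R/\varepsilon))$ calls suffice.
2. Every penalty method that succeeds with probability at least $\frac12$ needs $\Omega(R^{1-\gamma})$ calls in the worst case, even if $l=n$.
3. A deterministic first-order penalty method needs $O(R)+\tilde O(\varepsilon^{-2})$ calls.

**Remark 3 (scaling).** Rescaling $x$ and $c$ preserves $\kappa$, $L\rho/v^2$, and $\Lambda=LR/v^2$. In invariant form, the lower bound is $\Omega(\Lambda^{1-\gamma})$. For example, with $L=R=1$, penalty methods need $\Omega(v^{-2+2\gamma})$ calls. Algorithm 2 needs $O(\log(1/\varepsilon))$ calls, however small the regularity constant $v$ is.

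**Remark 4 (bounded domain).** Li et al. (2021) include a convex term with compact domain. The separation for $l=n$ persists in their model. Add to the hard instances the indicator of a ball $X$ of radius $C'R$ centered at the origin, where $C'$ is a large constant. Appendix A.8 shows that their regularity condition then holds on all of $X$. Projection onto $X$ reveals nothing about the instance, so Theorem 3 still applies. By Theorem 1, Algorithm 2 stays inside $X$.

## 4 CONCLUSION

We have shown that multipliers can be necessary for efficient constrained optimization. On well-conditioned constraints that are nearly affine over long distances, a first-order AL method has logarithmic cost in the initial violation. Every method based on the norm of the violation can be forced to pay a nearly linear cost, even with derivatives of all orders. Near the feasible set, the rate $\tilde O(\varepsilon^{-2})$ needs no multipliers. We have not determined whether the classical AL iteration, without extrapolation, achieves a similar separation.

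## A PROOFS

### A.1 Proof of Lemma 1

Let $e=c(x)+y\ne0$, $w=J(x)^\top e$, and $\tau=1/(4B^2)$. Then
$$\|e-\tau J(x)w\|^2\le r^2-2\tau\|w\|^2+\tau^2B^2\|w\|^2=r^2-\tfrac74\tau\|w\|^2 .$$
By smoothness and $L\tau r\le\frac12$,
$$r^+\le r-\frac{7\tau\|w\|^2}{8r}+\frac L2\tau^2\|w\|^2\le r-\frac{\tau\|w\|^2}{2r}.$$
Both assertions follow from $\|w\|\ge vr$ and $\|x^+-x\|=\tau\|w\|$. ∎

### A.2 Proof of Theorem 1

Fix a stage $k$. Each run of Algorithm 1 starts with residual at most $21r/(20m)\le2B^2/L$, and must reduce it by a factor of at most $21$. By Lemma 1, it takes $O(\kappa^2)$ calls and moves at most $2.1r/(mv)$. Hence all queries of the stage, including $\hat x$, are within $2.1r/v$ of $x^k$.

At $j=m$ we have $\hat x=z^m$ and $\|c(\hat x)\|\le r/20$, so the stage ends. Its cost is $O(\kappa^2m)=O(\kappa^2+Lr/v^2)$. The residual at least halves between stages. Summing over stages gives (3) and the distance bound.

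Now suppose that (2) holds, and let $d=z^j-x^k$. We have
$$\|c(z^j)-c(x^k)+tc(x^k)\|\le tr/20,$$
so (2) gives $(1-\delta)\|Ad\|\le\frac{21}{20}tr+\rho$. Applying (2) to the displacements $d$ and $d/t$ yields
$$\|c(\hat x)\|\le\frac r{20}+\frac{2\delta\|Ad\|+2\rho}t\le\frac{17}{60}r+\frac{20}9\cdot\frac\rho t .$$
This is at most $r/2$ once $tr\ge11\rho$. If $m\ge2$, then $m\le2Lr/B^2$, so the stage ends with $j\le1+22L\rho/B^2$. The same bound is trivial if $m=1$. Each stage thus costs $O(\kappa^2+L\rho/v^2)$, and there are $O(\log(2+R/\varepsilon))$ stages. ∎

### A.3 Proof of Theorem 2

Consider a point $x$ after step 1. Write $J=J(x)$ and $T=I-J^\top J/B^2$, and let $\Pi$ be the orthogonal projector onto $\ker J$. Then $\|T\|\le1$ and $\|T^m-\Pi\|\le e^{-m/\kappa^2}\le\varepsilon'/(2B_0)$.

Since $\nabla P=J^\top c$ and $\|c(x)\|\le\zeta$,
$$\|\nabla P(x+hd)-\nabla P(x)-hJ^\top Jd\|\le\tfrac32LBh^2\|d\|^2+Lh\|d\|\zeta .$$
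Each update in step 2 therefore equals $Td$ up to an error of at most $\theta\|d\|$, where $\theta=3L\zeta/B^2\le\varepsilon'/(4mB_0)$. After $m$ updates,
$$\|d-\Pi\nabla g(x)\|\le\frac{\varepsilon'}2+\big((1+\theta)^m-1\big)B_0\le\varepsilon' .$$
If the algorithm stops, then $\min_y\|\nabla g(x)+J^\top y\|=\|\Pi\nabla g(x)\|\le\varepsilon$, so $x$ is an $\varepsilon$-KKT point.

Otherwise let $x'=x-\alpha d$. We have $\|Jd\|\le B\varepsilon'$, $\|d\|\le2B_0$, and $\alpha\le v/(2B_0L)$. Hence
$$\|c(x')\|\le2\alpha B\varepsilon'+\tfrac L2\alpha^2\|d\|^2\le2B^2/L .$$
By Lemma 1, the next step 1 returns a point $x^+$ within $2\|c(x')\|/v$ of $x'$. Also $\langle\nabla g(x),d\rangle\ge\|d\|^2-4B_0\varepsilon'$. Thus
$$\begin{aligned}
g(x^+)&\le g(x)-\alpha\langle\nabla g(x),d\rangle+\tfrac{L_0}2\alpha^2\|d\|^2+\tfrac{2B_0}v\|c(x')\|\\
&\le g(x)-\tfrac\alpha2\|d\|^2+8\kappa\alpha B_0\varepsilon'\ \le\ g(x)-\tfrac{\alpha\varepsilon^2}{16}.
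\end{aligned}$$
There are at most $1+32B_0/(\alpha\varepsilon^2)$ rounds. Each costs $O\big(m+\kappa^2\log(2B^2/(L\zeta))\big)=\tilde O(1)$ calls. ∎

### A.4 Proof of Claim 1

Choose an integer $b\ge2$ such that $\sigma=6b-5$ satisfies $b\ge\sigma^{1-\gamma}$. Set $K=40b$.

**A function of two variables.** Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$, with $\vartheta'\le2$. For an integer $a\in[1,6b]$, put $\phi(p)=\vartheta(|p|-a)$ and $\psi(q)=\vartheta(|q|-1)$. Define
$$V(p,q)=\int_0^p(1+2|\phi'|)\cos\phi\,dt+q\sin\phi(p),$$
$$W(p,q)=\int_0^q\big(1+(a+5)|\psi'|\big)\sin\psi\,dt+V(p,q)\cos\psi(q).$$
These functions are smooth. For $|q|\le2$ we have $|V|\le a+5$, and hence
$$|W|\le1+(a+5)(1-\cos\psi)+(a+5)\cos\psi=a+6 .$$
In the same range,
$$W_p=r_1\cos\phi\cos\psi,\qquad W_q=\sin\phi\cos\psi+r_2\sin\psi, \tag{5}$$
where
$$r_1=1+2|\phi'|+q\phi'\in[1,9],\qquad r_2=1+(a+5)|\psi'|-V\psi'\in[1,4a+21].$$
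For $|q|\ge2$,
$$W=\operatorname{sign}(q)\,(|q|-2+w_0)\quad\text{for a constant }w_0\in[a+5,a+6]. \tag{6}$$
It follows that $1\le\|\nabla W\|\le4a+31\le K$ everywhere. Moreover, $W=p$ when $|p|\le a$ and $|q|\le1$, and $W_p=0$ when $|p|\ge a+1$. The second and third derivatives of $W$ are bounded in terms of $b$.

**Joining two blocks.** Call a smooth function $f:\mathbb R^N\to\mathbb R$ a *block of size $s$* if $f(0)=0$, $1\le\|\nabla f\|\le K$, properties (b) and (c) hold, and:

- **(e)** $|x_N|\le\max\{|f(x)|,s\}$;
- **(f)** $f-x_N$ is locally constant wherever $|f|>s$.

The function $f(x)=x$ on $\mathbb R$ is a block of size $1$. Let $f_1$ and $f_2$ be blocks of sizes $as$ and $s$, in $N_1$ and $N_2$ separate variables. Define
$$f(x',x'')=sW(p,q),\qquad p=f_1(x')/s,\qquad q=f_2(x'')/s .$$
We show that $f$ is a block of size $(a+6)s$.

First,
$$\|\nabla f\|^2=W_p^2\|\nabla f_1\|^2+W_q^2\|\nabla f_2\|^2\ge1 .$$
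By (f), $\|\nabla f_1\|=1$ if $|p|>a$, and $\|\nabla f_2\|=1$ if $|q|>1$. If $|q|>2$, then $\|\nabla f\|=1$ by (6). Otherwise (5) gives the following upper bounds on $\|\nabla f\|^2$:

- $K^2$, if $|p|\le a$ and $|q|\le1$;
- $r_1^2\cos^2\phi+K^2\sin^2\phi$, if $|p|>a$ and $|q|\le1$;
- $K^2\cos^2\psi+r_2^2\sin^2\psi$, if $|p|\le a$ and $|q|>1$;
- $\|\nabla W\|^2$, if $|p|>a$ and $|q|>1$.

Each is at most $K^2$. Joining blocks therefore does not increase the gradient bound.

Property (b) follows from $|W|\le a+6+[|q|-2]_+$. Property (e) follows from $|q|\le\max\{|W|,2\}$. If $|W|>a+6$, then $|q|>2$, so (6) and (f) for $f_2$ give (f).

For (c), the case $t>N_1$ follows from (c) for $f_2$. If $t\le N_1$, the last variables of both blocks have absolute value below $1$. By (b), $|p|\le a$ and $|q|\le1$. Then $f=f_1$, both at the given point and at its truncation, and (c) for $f_1$ applies.

**The recursion.** Given a block of size $s_i=\sigma^i$, join $b$ copies of it one at a time, using $a=1,7,\dots,6b-11$. The result has size $s_{i+1}$. The block of size $s_i$ thus has $N=b^i\in[s_i^{1-\gamma},s_i]$ variables.

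**Higher derivatives.** Let $M_k(f)=\sup_x\|\nabla^kf(x)\|$. For $k=2,3$, the chain rule expresses $\nabla^kf$ as $W_p\nabla^kf_1+W_q\nabla^kf_2$ plus terms containing higher derivatives of $W$.

If $\nabla^kf_1\ne0$, then $|p|\le a$ by (f), so $|W_p|\le1$. Similarly, $\nabla^kf_2\ne0$ implies $|W_q|\le1$. These two tensors act on orthogonal groups of variables. Hence, for a constant $C_b$,
$$M_2(f)\le\max_jM_2(f_j)+\frac{C_b}s,\qquad M_3(f)\le\max_jM_3(f_j)+\frac{C_b\big(1+\max_jM_2(f_j)\big)}s .$$
Each level uses $b-1$ joins, and $\sum_i1/s_i<\infty$. So $M_2$, and then $M_3$, are bounded independently of the level. This proves (a).

**Property (d).** Let $\ell,\ell_1,\ell_2$ be the bounds on $\|x_I\|$ for $f,f_1,f_2$. If $|p|>a+1$, then $f$ is locally independent of $x'$. Otherwise (e) gives $|x'_{N_1}|\le(a+1)s\le\sigma s$. We may therefore take $\ell^2=\ell_1^2+\ell_2^2+\sigma^2s^2$.

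The bounds $\ell_{(i)}$ at successive levels satisfy $\ell_{(0)}=0$ and $\ell_{(i+1)}^2\le b\ell_{(i)}^2+bs_{i+1}^2$. Since $2b\le\sigma^2$, induction gives $\ell_{(i)}^2\le2bs_i^2$. ∎

### A.5 Proof of Claim 2

Here $C$ denotes constants that depend only on $\gamma$ and $\delta$. In particular, they do not depend on $\eta,s,R,n$. Write $x=(z,u)$ with $u=x_n$, and regard $f$ as a function of $z$ through its first $N$ coordinates.

**Step 1: a regular, nearly affine map.** Set $\lambda=2K/\delta$. Choose a constant $\tau\in(0,1]$ with $\tau\|\nabla^2f\|\le\frac12$, and let $\Psi(u)=\int_0^u\chi$, so that $|\Psi|\le1$. Define
$$G(x)=f(z)+u-\Psi(u)-R,\qquad F(x)=\Big(\lambda\big[z-\tau\Psi(u)\nabla f(z)\big],\ G(x)\Big).$$
By (a), the first and second derivatives of $F$ are bounded by $C$.

Let $w=\nabla f(z)$, $\chi=\chi(u)$, and $M=I-\tau\Psi(u)\nabla^2f(z)$. Then $\frac12I\preceq M\preceq\frac32I$. The system $F'(x)(\xi,\xi_0)=(\lambda e,e_0)$ is equivalent to
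$$\xi=M^{-1}(e+\tau\chi\xi_0w),\qquad\big(1-\chi+\tau\chi\,w^\top M^{-1}w\big)\xi_0=e_0-w^\top M^{-1}e .$$
Because $\|w\|\ge1$, the coefficient of $\xi_0$ is at least $2\tau/3$. Hence all singular values of $F'$ are at least $2v$, for a constant $v>0$.

Let $A=\operatorname{diag}(\lambda I,1)$. The map $F(x)-Ax$ is the sum of $(0,f(z)-R)$ and a map bounded by $\lambda K+1$. Since $K=\lambda\delta/2$, the map $F$ satisfies (2) with $\delta/2$ in place of $\delta$ and with $\rho=2(\lambda K+1)$.

**Step 2: the terms to be removed from the norm.** Expanding gives
$$\|F\|^2=\lambda^2\|x\|^2+G^2+Y,\qquad Y=\lambda^2\Big(\tau^2\Psi^2\|\nabla f\|^2-2\tau\Psi\langle z,\nabla f\rangle-u^2\Big). \tag{7}$$
By (d), only the coordinates in $I\cup\{N\}$ contribute to $\langle z,\nabla f\rangle$ near a given point. This function and its first two derivatives are therefore bounded by $C(s+|x_N|)$. With $S=s+|x_N|+|u|\ge1$, we get
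$$|Y|\le CS+\lambda^2u^2,\qquad\|\nabla Y\|,\|\nabla^2Y\|\le CS. \tag{8}$$

Define
$$\omega(x)=\Big(1-\chi\Big(\frac{\|x\|}D\Big)\Big)\,\chi\Big(\frac{x_N}{\eta\|x\|}\Big)\,\chi\Big(\frac u{\eta\|x\|}\Big),$$
with $\omega=0$ near the origin. Set
$$Z=Z_1+Z_2,\qquad Z_1=\omega\,(G^2+Y),\qquad Z_2=(1-\omega)\chi(u)\chi(x_N)Y .$$
We claim that, for small $\eta$, on the support of $Z$ we have $\|F\|\ge1$ and
$$|Z|\le C\eta\|F\|^2,\qquad\|\nabla Z\|,\|\nabla^2Z\|\le C\eta\|F\|. \tag{9}$$

On the support of $\omega$, put $H=\eta\|x\|$. There $H\ge R/2\ge1$, $|x_N|,|u|\le H$, and $\|\nabla^k\omega\|\le CH^{-k}$ for $k=1,2$. By (b) and (8), $|G^2+Y|\le CH^2$, and the first two derivatives of $G^2+Y$ are bounded by $CH$. The same bounds then hold for $Z_1$. By (7), $\|F\|^2\ge(\lambda^2-C\eta^2)\|x\|^2\ge\|x\|^2$ for small $\eta$. Thus $H\le\eta\|F\|$, which proves the claim for $Z_1$.

On the support of $Z_2$, we have $|u|,|x_N|\le1$. By (b), $\|F\|\ge|G|\ge R-2s\ge R/2$. By (8), $Z_2$ and its first two derivatives are bounded by $Cs\le C\eta R$. This proves (9).

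**Step 3: rescaling.** Define
$$c=\sqrt{1-Z/\|F\|^2}\;F$$
on the support of $Z$, and $c=F$ elsewhere. For small $\eta$, (9) gives $|Z|\le\|F\|^2/2$, so $c$ is smooth. Write $c-F=\nu F$.

Where $\|F\|\ge1$, the first two derivatives of $\|F\|^2$ are bounded by $C\|F\|$. The quotient rule and (9) then give
$$|\nu|\le C\eta,\qquad\|\nabla\nu\|,\|\nabla^2\nu\|\le C\eta/\|F\| .$$
Hence the first two derivatives of $c-F$ are bounded by $C\eta$.

Now fix $\eta\le\frac1{10}$ small enough for the preceding steps and for $C\eta\le\min\{v,\delta/2\}$. Then $c$ satisfies Assumptions 1 and 2 with constants $v,B,L$. Since $\|Ad\|\ge\|d\|$ for all $d$, it also satisfies (2) with $\delta$ and $\rho$.

Finally,
$$\|c\|^2=\|F\|^2-Z=\lambda^2\|x\|^2+(1-\omega)\Big(G^2+\big(1-\chi(u)\chi(x_N)\big)Y\Big).$$
Let $x\in\Omega_t$. If $\|x\|\ge D/2$, then $|x_N|,|u|<\|x\|/D\le\eta\|x\|/2$. So $1-\omega=\chi(\|x\|/D)$ throughout $\Omega_t$, which proves (4) for $\|x\|\ge D$.

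If $\|x\|<D$, then $u,x_t,\dots,x_N$ all have absolute value below $\frac12$. Thus $\chi(u)\chi(x_N)=1$ and $G=f-R$, and (4) follows from (c). Setting $x=0$ gives $\|c(0)\|=R$. ∎

### A.6 Proof of Theorem 3

Let $R\ge1/\eta$, and let $s$ be the largest power of $\sigma$ with $s\le\eta R$. Take $f$ and $c$ from Claims 1 and 2, with
$$n=N+1+\big\lceil8D^2\log\big(200N(N+1)\big)\big\rceil=O(R^2\log R).$$
Let $Q$ be a Haar-distributed orthogonal matrix with columns $q_j$. Use $x^0=0$, $g=0$, and the constraints $c(Q^\top x)=0$. Rotation preserves Assumptions 1–3 and their constants.

Suppose that a method makes at most $N-1$ calls. Pad its run if necessary, and regard its output as query number $N$. Consider a simulated run in which query $x^t$ is answered with the derivatives of
$$P_t(x)=\frac{\lambda^2}2\|x\|^2+\frac12\chi\Big(\frac{\|x\|}D\Big)\big(R-f(q_1^\top x,\dots,q_t^\top x,0,\dots,0)\big)^2 .$$
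In this run, $x^t$ depends only on the seed and on $q_1,\dots,q_{t-1}$. Conditional on these, each $q_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$.

A uniform unit vector $q\in\mathbb R^m$ satisfies $\Pr[|q^\top e|\ge\theta]\le2e^{-m\theta^2/2}$ for every $\theta>0$ and every $e$ with $\|e\|\le1$ (Ball, 1997). A union bound gives
$$\Pr\big[Q^\top x^t\notin\Omega_t\text{ for some }t\in[N]\big]\le2N(N+1)e^{-(n-N)/(8D^2)}\le0.01 .$$

Outside this event, (4) shows that $P_t$ agrees with the true $P$ in a neighborhood of $x^t$, for every $t$. By induction on $t$, the simulated and true runs coincide. The output then satisfies $Q^\top\bar x\in\Omega_N$. By (4) and (b), its violation is at least $R-s\ge0.9R$ if $\|\bar x\|\le D/2$, and at least $\lambda D/2\ge R$ otherwise.

Averaging over $Q$ gives one fixed $Q$ for which this happens with probability at least $0.99$ over the seed. Since $N\ge(\eta R/\sigma)^{1-\gamma}$, the theorem holds with $a_0=(\eta/\sigma)^{1-\gamma}$ and $R_0=1/\eta$. ∎

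### A.7 Proof of Theorem 4

For part 1, run Algorithm 2 with tolerance $B^2/L$, then run Algorithm 3, and apply Theorems 1 and 2. If $l=n$, then $J$ is invertible, so every point with $\|c\|\le\varepsilon$ is an $\varepsilon$-KKT point and Algorithm 2 alone suffices. Part 2 follows from Theorem 3 because $\varepsilon\le R/2$. For part 3, replace Algorithm 2 by Algorithm 1 with $y=0$ and use (3). ∎

### A.8 Proof of the regularity statement in Remark 4

By rotation invariance, take $Q=I$. From (2), $\|c(x)-Ax\|\le0.1\|Ax\|+R+\rho$. Steps 1 and 3 of Appendix A.5 give
$$\|J(x)x-Ax\|\le\Big(\frac\lambda2+K\Big)\|z\|+\frac\delta2\|x\|+C\le0.6\|Ax\|+C .$$
Therefore
$$\langle c(x),J(x)x\rangle\ge0.24\|Ax\|^2-CR\|Ax\|-CR^2,$$
which is nonnegative when $\|x\|=C'R$ and $C'$ is large enough.

The normal cone $\mathcal N_X(x)$ is $\{0\}$ in the interior of $X$ and $\mathbb R_+x$ on its boundary. Hence, for every $x\in X$,
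$$\operatorname{dist}\big(-J(x)^\top c(x),\mathcal N_X(x)\big)=\|J(x)^\top c(x)\|\ge v\|c(x)\| .$$
This is the regularity condition of Li et al. (2021). ∎
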